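\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thrm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\newtheorem{lemm}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rad}{\hat{\mathfrak{R}}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Generalization Bounds for Multi-Task Learning\\ with Fused and Group-Specific Feature Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Related classification tasks can share information by learning similar combinations of base kernels. Yousefi, Georgiopoulos and Anagnostopoulos encouraged such sharing by penalizing pair-wise differences of kernel weights, and stated a Rademacher bound that grows as the square root of the number of kernels. We show that this bound fails for strongly coupled tasks and is loose for weakly coupled ones, and we determine the worst-case generalization gap of their model up to universal constants. The result holds, more generally, for tasks whose weights lie near an unknown set of group-specific kernels. It covers all sample sizes, all numbers of tasks, kernels and groups, all coupling strengths and all levels of empirical margin error; the lower bound only asks that the margin be at most a tenth of the norm radius. Fusion of the weights turns out to help only once their spread is below the normalized margin, and the cost of learning group memberships is not multiplied by the inverse squared margin. Both effects are missed by the Rademacher complexity of the hypothesis space. A matching minimax bound shows that no learning algorithm has a better agnostic rate.
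\end{abstract}

\section{Introduction}

In Multi-Task Learning (MTL), $T$ tasks with $n$ samples each are trained jointly, so that structure common to them has to be learned only once. In Multi-Task Multiple Kernel Learning (MT-MKL), that structure is the feature space, which each task selects by weighting $M$ base kernels. The framework of Yousefi, Georgiopoulos and Anagnostopoulos \cite{yga} penalizes the Euclidean distances between the tasks' weight vectors, and so lets groups of tasks settle on group-specific feature spaces. A generalization bound for it should tell us how much this kind of sharing saves.

Theorem 1 of \cite{yga} gives $(\sqrt3\gamma RM/(nT))^{1/2}$ as a bound on the Empirical Rademacher Complexity (ERC), where $\gamma$ is the budget for the pair-wise distances and $R$ bounds the squared norm of each predictor. However, this expression vanishes at $\gamma=0$, where every task still has its own predictor to learn. It therefore cannot hold in general (see Proposition \ref{prop}).

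Other relevant work falls into two families. The first one concerns kernel learning. For a single task, the ERC is of order at most $\sqrt{R\log(eM)/n}$ \cite{cmr}, with a spectral refinement in \cite{mpr}, while covering numbers give bounds that are additive in $M$ but carry further logarithms \cite{sb}. Multi-task versions with a common kernel appear in \cite{lga,pb}, and local Rademacher bounds for norm-regularized MTL in \cite{ylk}. These results do not quantify the effect of fusing kernel weights. Minimax rates for pair-wise fusion were recently obtained in \cite{ll}, for the different problem of fusing linear regression coefficients.

The second family consists of margin bounds that improve when the empirical margin error is small. The sharpest ones known to us are due to Larsen and Schalburg, for halfspaces \cite{ls1} and for votes over a finite set of classifiers \cite{ls2}; corresponding lower bounds are in \cite{gkl1,gkl2}. They treat a single task. Their proofs use a random approximation whose distribution at a point depends only on the margin of that point, a property that our approximations of coupled tasks will lack. Sharp uniform convergence bounds in terms of the fat-shattering dimension are also available \cite{ahmw}, but they require that dimension as an input and do not adapt to the empirical error.

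In this paper, we identify one explicit function $D(b)$ that governs the generalization of the model. At margin $\rho$, and for predictors with empirical margin error at most $\eta$, the worst-case gap is of order
\[
\sqrt{\frac{\eta}{nT}\,D\Big(\frac{R}{\rho^2}\log\frac e\eta\Big)},
\]
down to the value of $\eta$ at which this expression equals $\eta$. Below that value the order no longer changes. The function $D$ has three terms, which account for the individual predictors, the group kernels and the group memberships. The upper bound holds simultaneously for all groupings, so it can be evaluated on whichever one the training algorithm finds.

Section \ref{sec:form} defines the hypothesis spaces. Section \ref{sec:upper} presents the generalization bound, Section \ref{sec:lower} establishes its optimality, and Section \ref{sec:conc} concludes. The theorems are proved in the Supplementary Materials.

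\medskip\noindent\textbf{Notation}: We write $\N_S\triangleq\{1,\dots,S\}$, $[u]_+\triangleq\max\{u,0\}$ and $N\triangleq nT$. A prime on a vector or matrix is a transpose, logarithms are natural, and $\KL$ is the relative entropy. The letters $c,C$ stand for positive universal constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Suprema are assumed to be measurable.

\section{Formulation}\label{sec:form}

Task $t\in\N_T$ has $n$ samples $(x_t^i,y_t^i)$ from a distribution $P_t$ on $\mathcal X\times\{-1,1\}$, and all $N$ samples are independent. The base kernels $k_1,\dots,k_M$ are measurable, satisfy $k_m(x,x)\le1$ and have separable reproducing kernel Hilbert spaces $\mathcal H_m$. Let $\Delta\triangleq\{\bmu\in\mathbb R^M:\bmu\succeq\mathbf0,\ \|\bmu\|_1\le1\}$. For $\bt_t\in\Delta$, the ball of squared radius $R$ in the space of $\sum_m\theta_t^mk_m$ consists of the functions
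\begin{equation}\label{eq:rep}
f_t=\sum_{m=1}^M\theta_t^mg_t^m,\qquad g_t^m\in\mathcal H_m,\qquad\sum_{m=1}^M\theta_t^m\|g_t^m\|^2\le R .
\end{equation}
For $\Omega\subseteq\Delta^T$, let $\F(\Omega,R)$ be the set of all $\bff=(f_1,\dots,f_T)$ of this form with $\bt=(\bt_1,\dots,\bt_T)\in\Omega$. The two hypothesis spaces of \cite{yga}, called $\mathcal F$ and $\mathcal H$ there, correspond to
\[
\Omega'_\gamma\triangleq\Big\{\bt\in\Delta^T:\sum_{t<s}\|\bt_t-\bt_s\|_2\le\gamma\Big\},\qquad
\Omega''_\gamma\triangleq\Big\{\bt\in\Delta^T:\sum_{t<s}\|\bt_t-\bt_s\|_2^2\le\gamma^2\Big\}.
\]
A few tight but distant groups require a large $\gamma$, so these sets do not register group structure. Hence, for $G\in\N_T$ and $\tau\ge0$, we also consider
\[
\Omega_{G,\tau}\triangleq\Big\{\bt\in\Delta^T:\ \frac1T\sum_{t=1}^T\min_{a\in\N_G}\|\bt_t-\bmu_a\|_2\le\tau\ \text{ for some }\bmu_1,\dots,\bmu_G\in\Delta\Big\}.
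\]
Neither the centers $\bmu_a$ nor the memberships are fixed in advance. The risk and the empirical margin error are
\[
L(\bff)\triangleq\frac1T\sum_tP_t\{yf_t(x)\le0\},\qquad
\hat L_\rho(\bff)\triangleq\frac1N\sum_{t,i}\min\big\{1,[1-y_t^if_t(x_t^i)/\rho]_+\big\}.
\]
The latter is the ramp loss used in \cite{yga}, and we denote its expectation by $L_\rho(\bff)$. The ERC is $\Rad(\F)\triangleq N^{-1}\E_\sigma\sup_{\bff\in\F}\sum_{t,i}\sigma_t^if_t(x_t^i)$, where the $\sigma_t^i$ are independent uniform signs.

\section{Generalization Bound based on Group Structure}\label{sec:upper}

We first relate the constraint sets to each other and explain why the bound of \cite{yga} has to be replaced.

\begin{prop}\label{prop}
Let $\Omega=\Omega'_\gamma$ and $\tau=2\gamma/T^2$, or let $\Omega=\Omega''_\gamma$ and $\tau=\gamma/T$. Then
\[
\big\{\bt\in\Delta^T:\max_{t,s}\|\bt_t-\bt_s\|_2\le\tau\big\}\subseteq\Omega\subseteq\Omega_{1,\tau}.
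\]
Moreover, there are kernels and samples for which $\Rad(\F(\Omega,R))\ge\sqrt{R/n}$ for every $\gamma\ge0$.
\end{prop}
\begin{proof}
The first inclusion holds because there are at most $T^2/2$ pairs. For the second, use the mean $\bar\bt$ as center, along with
\[
\sum_t\|\bt_t-\bar\bt\|_2\le\frac2T\sum_{t<s}\|\bt_t-\bt_s\|_2,\qquad
\sum_t\|\bt_t-\bar\bt\|_2^2=\frac1T\sum_{t<s}\|\bt_t-\bt_s\|_2^2
\]
and the Cauchy--Schwarz inequality. Finally, let $k_1(x,\tilde x)=\one\{x=\tilde x\}$, take distinct inputs, and give all weight to $k_1$ in every task. Then $f_t=\sqrt{R/n}\sum_i\sigma_t^ik_1(x_t^i,\cdot)$ is admissible.
\end{proof}

Thus, the ERC bound of \cite{yga} fails whenever $T>\sqrt3\gamma M$. The maximizer over $\bt$ used in its proof is centered across tasks, which leaves out the component common to all tasks.

For $b\ge1$, put $\Lambda_b\triangleq\log(e+M/b)$ and
\begin{equation}\label{eq:D}
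D(b)=D_{G,\tau}(b)\triangleq
\underbrace{bT\log\big(e+M\min\{\tau^2,1/b\}\big)}_{\text{individual predictors}}
+\underbrace{bG\Lambda_b}_{\text{group kernels}}
+\underbrace{T\min\{\log G,\,b\Lambda_b\}}_{\text{memberships}} .
\end{equation}
Since $b\Lambda_b$ increases and $\Lambda_b$ decreases with $b$,
\begin{equation}\label{eq:mono}
D(b)\text{ is non-decreasing},\qquad D(b)/b\text{ is non-increasing},\qquad D(b)\ge\max\{bT,\log M\}.
\end{equation}

\begin{thrm}\label{thm:upper}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds simultaneously for all $G\in\N_T$ and $\tau\ge0$, all $R,\rho>0$ with $B\triangleq R/\rho^2\ge1$, all $\bff\in\F(\Omega_{G,\tau},R)$ and all $\eta\in(0,1]$ with $\eta\ge\hat L_\rho(\bff)$:
\begin{equation}\label{eq:main}
L(\bff)\le\hat L_\rho(\bff)+C\left(\sqrt{\frac{\eta\,\Gamma}{nT}}+\frac{\Gamma}{nT}\right),
\qquad\text{where}\quad\Gamma\triangleq D_{G,\tau}\Big(B\log\frac e\eta\Big)+\log\frac1\delta .
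\end{equation}
\end{thrm}

Because $G$ and $\tau$ may depend on the data, one can cluster the learned weight vectors after training and report the best resulting bound. For the spaces of \cite{yga}, take $G=1$, $\eta=1$ and $\tau$ as in Proposition \ref{prop}. Since $L\le1$, we obtain
\begin{equation}\label{eq:special}
L(\bff)\le\hat L_\rho(\bff)+C\sqrt{\frac Bn\Big[\log\big(e+M\min\{\tau^2,1/B\}\big)+\frac{\log(e+M/B)}T\Big]+\frac{\log(1/\delta)}{nT}} .
\end{equation}
For $\Omega''_\gamma$, the statement in \cite{yga} has $M\tau$ in place of the square bracket. If $M\tau\ge1+(\log M)/T$, the bracket is at most $CM\tau$, and it is only logarithmic in $M$. If $M\tau$ is below a small constant times that threshold, the ERC bound of \cite{yga} is false for large $n$, by Corollary \ref{cor} below. We also note that the case $T=1$ of \eqref{eq:main} implies the bounds of \cite{ls1,ls2} up to constants: use one linear kernel, or one rank-one kernel per voter, respectively.

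\section{Optimality of the Bound}\label{sec:lower}

In this section, $\Omega$ is either $\Omega_{G,\tau}$, or one of $\Omega'_\gamma,\Omega''_\gamma$ with $G=1$ and $\tau$ as in Proposition \ref{prop}. We write $\F=\F(\Omega,R)$ and $B=R/\rho^2$. The largest gap at empirical error level $\epsilon$ is
\[
Z_\epsilon\triangleq\sup\big\{[L(\bff)-\hat L_\rho(\bff)]_+:\ \bff\in\F,\ \hat L_\rho(\bff)\le\epsilon\big\},\qquad\sup\emptyset\triangleq0 .
\]
Let $\psi(\eta)\triangleq D(B\log(e/\eta))/N$, which is continuous and non-increasing, and let $r_*\triangleq\max\{r\in(0,1]:r\le\psi(r)\}$. Suprema over kernels include the choice of $\mathcal X$.

\begin{thrm}\label{thm:lower}
Let $n,T,M\ge1$ and $B\ge100$.
\begin{enumerate}
\item[(i)] For every $\epsilon\in[0,1]$, with $\eta=\max\{\epsilon,r_*\}$,
\[
\sup_{k_1,\dots,k_M}\ \sup_{P_1,\dots,P_T}\E Z_\epsilon\asymp\min\big\{1,\sqrt{\eta\,\psi(\eta)}\big\}.
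\]
In particular, the worst-case gap at zero empirical margin error is of order $r_*$.
\item[(ii)] With the infimum taken over all learning algorithms, whose output need not lie in $\F$,
\[
\sup_{k_1,\dots,k_M}\ \inf_{\hat\bff}\ \sup_{P_1,\dots,P_T}\Big(\E L(\hat\bff)-\inf_{\bff\in\F}L_\rho(\bff)\Big)\asymp\min\Big\{1,\sqrt{\frac{D(B)}{nT}}\Big\}.
\]
\end{enumerate}
\end{thrm}

The same arguments identify the best bound of the form used in \cite{yga}.

\begin{corr}\label{cor}
For every $R>0$, $\Rad(\F)\le6\sqrt{RD(1)/N}$. The supremum of $\Rad(\F)$ over kernels and samples is $\asymp\sqrt{R\min\{1,D(1)/N\}}$.
\end{corr}

Therefore, any worst-case analysis that passes through $(2/\rho)\Rad(\F)$ pays $BD(1)$, while the true complexity is $D(B)$. The ratio of the two is unbounded, and the difference matters for both mechanisms of sharing.

Consider first fusion, with $G=1$. For $\tau\ge\rho/\sqrt R$, we have $D(B)\asymp BT\Lambda_B$, the same as for independent tasks. For $\tau\le1/\sqrt M$, we have $D(B)\asymp BT+B\Lambda_B$, the same as for one common kernel. For $\Omega'_\gamma$, the entire benefit of fusion thus accrues as $\gamma$ decreases from order $T^2\rho/\sqrt R$ to order $T^2/\sqrt M$. If $M\le R/\rho^2$, it is at most a constant factor.

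Consider next exact groups, with $\tau=0$. If $G\le T/\Lambda_B$ and $\log G\le B$, then $D(B)\asymp BT$. Learning the groups and their kernels then costs only a constant factor more than using one known kernel. In contrast, $BD(1)\ge BT\log\min\{G,M\}$.

\section{Conclusions}\label{sec:conc}

We determined the worst-case generalization gap of MT-MKL with fused or group-specific kernel weights at every level of empirical margin error, as well as its agnostic minimax rate. This corrects and sharpens the theorem of \cite{yga} and quantifies the benefit of the group structure that motivated that model. The constants have not been optimized. Our lower bounds concern expectations and worst-case kernels with $R\ge100\rho^2$; particular kernels, such as those with rapidly decaying spectra, may admit better rates.

\appendix
\section*{Supplementary Materials}

We use symmetrization, contraction, and the inequalities of Hoeffding, Bernstein, Pinsker and bounded differences in their textbook forms \cite{blm}. We also use the following facts.
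\begin{enumerate}
\item[(F1)] For probability measures $\kappa,\pi$, $\E_\kappa F\le\KL(\kappa\|\pi)+\log\E_\pi e^F$ \cite{blm}. Suppose that $F(\omega)$ depends on the sample, that $\E e^{F(\omega)}\le1$ for every $\omega$, and that $\pi$ is fixed. Markov's inequality then gives the PAC-Bayesian bound: with probability at least $1-e^{-u}$, every $\kappa$ satisfies $\E_\kappa F\le\KL(\kappa\|\pi)+u$.
\item[(F2)] For a vector $\bs$ of independent uniform signs, $\E|\bs'\bz|\ge\|\bz\|_2/\sqrt2$ (Szarek's inequality; see \cite{blm}).
\item[(F3)] If $X$ is binomial with mean $\lambda$ and success probability at most $1/2$, $\beta\in(0,1/2]$ and $\beta^2\lambda\ge3$, then $\Pr\{X\le(1-\beta)\lambda\}\ge e^{-9\beta^2\lambda}$ \cite{ky}.
\item[(F4)] Distinct coordinates $X_1,\dots,X_q$ of a multinomial vector satisfy $\Pr\{X_i>a\ \forall i\}\le\prod_i\Pr\{X_i>a\}$ \cite{jp}.
\end{enumerate}

\subsection*{Lemmas for the upper bound}

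Add a zero kernel with index $0$, and view $\bmu\in\Delta$ as a distribution on $\mathcal M\triangleq\{0,\dots,M\}$ with $\mu^0\triangleq1-\|\bmu\|_1$. Norms still refer to the coordinates $1,\dots,M$. A \emph{coupling} of $\bt$ is a distribution of $(m_1,\dots,m_T)\in\mathcal M^T$ under which $m_t\sim\bt_t$ for every $t$.

The first lemma is the only place where the upper bound uses the geometry of $\Omega_{G,\tau}$. It splits the description of $\bt$ into a part that is paid for once and a part that is paid for $b$ times. Treating large and small weights separately is an idea that appears, for single-task votes, in \cite{kp}.

\begin{lemm}\label{lem:code}
For every $b\ge1$ there is a set $\mathcal P_b$ of distributions on $\mathcal M^T$, with $\log|\mathcal P_b|\le4D(b)$, such that every $\bt\in\Omega_{G,\tau}$ has a coupling $Q$ with $\KL(Q\|\Pi)\le4D(b)/b$ for some $\Pi\in\mathcal P_b$.
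\end{lemm}
\begin{proof}
Let $s=\lceil b\rceil$. For $\bmu\in\Delta$, let $\tilde\bmu$ be the distribution on $\mathcal M$ proportional to $\lfloor s\mu^m\rfloor+1$. Then $\mu^m/\tilde\mu^m\le(s+M+1)/s\le e+M/b$, so $\KL(\bmu\|\tilde\bmu)\le\Lambda_b$. The number of possible $\tilde\bmu$ is at most $\binom{s+M+1}{s}\le e^{s(1+\Lambda_b)}\le e^{4b\Lambda_b}$.

If $\tau^2\ge1/b$ or $\log G\ge b\Lambda_b$, then $D(b)\ge bT\Lambda_b$, and we can take $Q=\bigotimes_t\bt_t$ and $\Pi=\bigotimes_t\tilde\bt_t$. Otherwise,
\[
D(b)=bT\log(e+M\tau^2)+bG\Lambda_b+T\log G .
\]
Let $\bmu_{a(t)}$ be a center nearest to $\bt_t$, at distance $\tau_t$. Put $r_t^m=[\theta_t^m-\mu_{a(t)}^m]_+$ for $m\ge1$, $r_t^0=\theta_t^0$ and $w_t=\sum_{m\ge1}r_t^m\le1$. Draw independent indices $I_a\sim\bmu_a$ for $a\in\N_G$. Given these, draw $U_t\in\mathcal M\cup\{*\}$ independently over $t$, as follows. If $I_{a(t)}=m\ge1$, set $U_t=*$ with probability $\min\{1,\theta_t^m/\mu_{a(t)}^m\}$. In all remaining cases, draw $U_t$ from $\mathcal M$ proportionally to $r_t$. Finally, let $m_t=I_{a(t)}$ if $U_t=*$, and $m_t=U_t$ otherwise. We have
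\[
\Pr\{U_t\ne*\}=1-\sum_{m\ge1}\min\{\theta_t^m,\mu_{a(t)}^m\}=r_t^0+w_t .
\]
Hence $\Pr\{U_t=m\}=r_t^m$, and the law $Q$ of $(m_t)_t$ is a coupling of $\bt$.

Define $\Pi$ by the same map $(I,U)\mapsto(m_t)_t$, applied to mutually independent variables, where $I_a\sim\tilde\bmu_a$ and $U_t$ has mass $1/3$ at $*$, mass $1/3$ at $0$ and mass $1/(3M)$ at each $m\ge1$. There are at most $G^Te^{4bG\Lambda_b}\le e^{4D(b)}$ such $\Pi$.

In the construction of $Q$, $\Pr\{U_t=m\mid I\}\le r_t^m/w_t$ for $m\ge1$. The expected conditional relative entropy of $U_t$ is therefore at most
\[
\log3+\sum_{m\ge1}r_t^m\log\frac{Mr_t^m}{w_t}
\le\log3+w_t\log\frac{M\tau_t^2}{w_t^2}
\le2+2\log(1+\sqrt M\tau_t).
\]
Here we used Jensen's inequality, $\sum_{m\ge1}(r_t^m)^2\le\tau_t^2$ and $w\log w^{-2}\le2/e$; the terms involving $w_t$ are zero if $w_t=0$. Data processing, the chain rule and concavity now give
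\[
\KL(Q\|\Pi)\le G\Lambda_b+2T+2T\log(1+\sqrt M\tau)\le G\Lambda_b+4T\log(e+M\tau^2)\le4D(b)/b.\qedhere
\]
\end{proof}

\begin{lemm}\label{lem:rad}
Suppose that every $\bt\in\Omega$ has a coupling $Q$ with $\KL(Q\|\Pi)\le K$, for one fixed $\Pi$. Then, for any inputs $x_t^i$, $i\le n_t$, with $v=\sum_tn_t$,
\[
\E_\sigma\sup_{\bff\in\F(\Omega,R)}\sum_t\sum_{i\le n_t}\sigma_t^if_t(x_t^i)\le\sqrt{Rv(4K+2T)} .
\]
\end{lemm}
\begin{proof}
Let $X_t^m=n_t^{-1}\|\sum_i\sigma_t^ik_m(x_t^i,\cdot)\|^2$, with $X_t^m=0$ if $n_t=0$. By \eqref{eq:rep} and two applications of Cauchy--Schwarz, the sum is at most $(Rv\sum_{t,m}\theta_t^mX_t^m)^{1/2}$. We can write $X_t^m=\bs_t'\bA\bs_t$, where $\bA$ is positive semidefinite with trace at most $1$. For a standard Gaussian vector $\bxi$,
\[
\E e^{X_t^m/4}=\E e^{\bxi'\bA^{1/2}\bs_t/\sqrt2}\le\E e^{\bxi'\bA\bxi/4}=\det(\mathbf I-\bA/2)^{-1/2}\le\sqrt2 .
\]
By (F1),
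\[
\sum_{t,m}\theta_t^mX_t^m=\E_Q\sum_tX_t^{m_t}\le4K+4\log\E_\Pi\prod_te^{X_t^{m_t}/4}.
\]
The right side does not depend on $\bt$. By Jensen's inequality and independence across tasks, its expectation is at most $4K+2T\log2$. Another use of Jensen's inequality finishes the proof.
\end{proof}

For the next two lemmas, let $\rho=1$ and $\F=\F(\Omega_{G,\tau},B)$ with $B\ge1$. Regard the samples as independent points $z_1,\dots,z_N$ of $\mathcal Z\triangleq\N_T\times\mathcal X\times\{-1,1\}$, and write $f(z)\triangleq yf_t(x)$ for $z=(t,x,y)$. Let $\varphi(u)\triangleq\min\{1,[1-2u]_+\}$. For measurable $A\subseteq\mathcal Z$, define
\[
\hat v(A)\triangleq\sum_i\one_A(z_i),\qquad
W_f(A)\triangleq\sum_i\Big(\E\big[\varphi(f(z_i))\one_A(z_i)\big]-\varphi(f(z_i))\one_A(z_i)\Big),
\]
as well as $v(A)\triangleq\E\hat v(A)$ and $W(A)\triangleq\sup_{\bff\in\F}W_f(A)$.

\begin{lemm}\label{lem:mgf}
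For every fixed $A$ and $\lambda>0$,
\[
\log\E e^{\lambda W(A)}\le\lambda^2v(A)+288D(B),\qquad\log\E e^{-\hat v(A)}\le-v(A)/2 .
\]
\end{lemm}
\begin{proof}
Condition on the sample and abbreviate $\hat v=\hat v(A)$. Lemma \ref{lem:code} with $b=B$ covers $\F$ by at most $e^{4D(B)}$ classes, to each of which Lemma \ref{lem:rad} applies with $K=4D(B)/B$. By contraction and \eqref{eq:mono}, the supremum of $\sum_{i:z_i\in A}\sigma_i\varphi(f(z_i))$ over one class has mean at most $2\sqrt{18\hat vD(B)}$. By bounded differences, it is sub-Gaussian with variance factor $\hat v$. Taking the maximum over the classes, as in \cite{mpr}, adds at most $\sqrt{8\hat vD(B)}$ to the mean. Symmetrization and Jensen's inequality yield
\[
\E W(A)\le24\sqrt{v(A)D(B)} .
\]

Let $W^{(i)}$ be the supremum defining $W=W(A)$ with the term $-\varphi(f(z_i))\one_A(z_i)$ deleted. It does not depend on $z_i$. Let $\E_i$ denote expectation given $z_1,\dots,z_i$, and put $Y_i=\E_i[W-W^{(i)}]$. Then $-\one_A(z_i)\le Y_i\le0$ and $\E_iW-\E_{i-1}W=Y_i-\E_{i-1}Y_i$. Since $e^y\le1+y+y^2/2$ for $y\le0$,
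\[
\log\E_{i-1}e^{\lambda(Y_i-\E_{i-1}Y_i)}\le\lambda^2\Pr\{z_i\in A\}/2 .
\]
Hence $\log\E e^{\lambda W}\le24\lambda\sqrt{v(A)D(B)}+\lambda^2v(A)/2$, which implies the first claim. The second follows from $\E e^{-\one_A(z_i)}=1-(1-e^{-1})\Pr\{z_i\in A\}$.
\end{proof}

The next construction combines the sampling of voters \cite{sfbl} with Gaussian perturbation \cite{lst,mca}. The kernel indices of all tasks are sampled jointly from the coupling of Lemma \ref{lem:code}.

\begin{lemm}\label{lem:approx}
For every integer $\nu\ge1$, there are a jointly measurable family of functions $h_\omega:\mathcal Z\to\mathbb R$ and a distribution $\pi_\nu$ of $\omega$ with the following property. For every $\bff\in\F$ and $\alpha>0$, some distribution $\kappa$ satisfies
\[
\KL(\kappa\|\pi_\nu)\le9D(\nu),\qquad
\kappa\{|h_\omega(z)-f(z)|>\alpha\}\le4e^{-\nu\alpha^2/(30B)}\quad\forall z\in\mathcal Z .
\]
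\end{lemm}
\begin{proof}
Fix an orthonormal basis $(e_l^m)_{l\ge1}$ of each $\mathcal H_m$, padded with zeros if it is finite. Under $\pi_\nu$, the variable $\omega$ consists of a uniform $\Pi\in\mathcal P_\nu$, of $\nu$ independent draws $(m_{jt})_t\sim\Pi$, $j\in\N_\nu$, and of independent standard Gaussians $\xi_{jtl}$. Set
\[
h_\omega(t,x,y)=\frac{y\sqrt B}\nu\sum_{j=1}^\nu\sum_{l\ge1}\xi_{jtl}\,e_l^{m_{jt}}(x),
\]
with value $0$ if a series diverges. For each $x$ the series converge almost surely, since $\sum_le_l^m(x)^2\le1$.

Given $\bff$ as in \eqref{eq:rep}, let $\bar g_t^m=g_t^m\one\{\|g_t^m\|\le3B/\alpha\}$ and $\bar g_t^0=0$. Under $\kappa$, let $\Pi$ be the one assigned to $\bt$ by Lemma \ref{lem:code}, draw the index vectors from the corresponding $Q$, and shift $(\xi_{jtl})_l$ by the coefficient sequence of $\bar g_t^{m_{jt}}/\sqrt B$. The chain rule gives
\[
\KL(\kappa\|\pi_\nu)\le\log|\mathcal P_\nu|+\nu\KL(Q\|\Pi)+\nu\sum_{t,m}\frac{\theta_t^m\|\bar g_t^m\|^2}{2B}\le8D(\nu)+\frac{\nu T}2\le9D(\nu).
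\]
Under $\kappa$, the error $h_\omega(z)-f(z)$ has three parts. The truncation bias is at most $\frac\alpha{3B}\sum_m\theta_t^m\|g_t^m\|^2\le\alpha/3$ in absolute value. The sampling error is an average of $\nu$ independent centered variables, each with variance at most $B$ and absolute value at most $6B/\alpha$. By Bernstein's inequality, its absolute value exceeds $\alpha/3$ with probability at most $2e^{-\nu\alpha^2/(30B)}$. Given the indices, the last part is a centered Gaussian of variance at most $B/\nu$, for which that probability is at most $2e^{-\nu\alpha^2/(18B)}$.
\end{proof}

\section*{Proof of Theorem \ref{thm:upper}}

Like \cite{ls1,ls2}, we combine a random approximation of size about $B\log(e/\eta)$ with contraction. Here, a sequence of approximations serves only to partition the region where the loss is non-zero, and Lemma \ref{lem:mgf} handles the loss on each part.

Replacing $\bff$ by $\bff/\rho$, we may assume $\rho=1$ and $R=B$. First fix $G,\tau,B,\eta$ and $u>0$. Put $\ell=\log(e/\eta)$ and $H=D(B\ell)+u$. For $j\ge0$, define
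\[
\alpha_j=2^{-j-4},\qquad\nu_j=\lceil90(j+1)B\ell/\alpha_j^2\rceil,\qquad H_j=(j+1)4^jH,\qquad V_j=16^{-j}(\eta N+H).
\]
Let $h_j=h_{\omega_j}$ be the function of Lemma \ref{lem:approx} for $\nu=\nu_j$, and set
\[
A_j=\{z:h_j(z)\le\tfrac12+3\alpha_j\},\qquad E_j=A_j\setminus\bigcup_{i<j}A_i .
\]
The set $E_j$ is determined by $(\omega_0,\dots,\omega_j)$, for which we use the prior $\bigotimes_{i\le j}\pi_{\nu_i}$. Given $\bff$, let $\kappa$ make the $\omega_j$ independent, with the laws that Lemma \ref{lem:approx} provides for the accuracies $\alpha_j$. By \eqref{eq:mono}, the relative entropy of $(\omega_0,\dots,\omega_j)$ is at most $9\sum_{i\le j}D(\nu_i)\le CH_j$. Also, for every $z$,
\begin{equation}\label{eq:fail}
\kappa\{|h_j(z)-f(z)|>\alpha_j\}\le4e^{-3(j+1)\ell}\le\eta16^{-j}.
\end{equation}

Let $\lambda_j=\sqrt{H_j/V_j}$. Apply (F1) to the first bound of Lemma \ref{lem:mgf}, with confidence parameter $u+j+1$ for each $j$, and to the second, with parameter $u+1$. With probability at least $1-e^{-u}$, for all $\bff\in\F$ and $j\ge0$,
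\begin{equation}\label{eq:pac}
\E_\kappa W(E_j)\le\lambda_j\E_\kappa v(E_j)+CH_j/\lambda_j,\qquad
\E_\kappa v(E_0)\le2\E_\kappa\hat v(E_0)+CH .
\end{equation}

Assume this event and let $\hat L_1(\bff)\le\eta$. At most $4\eta N$ samples have $f(z_i)\le3/4$. Any other sample can lie in $E_0$ only if $|h_0(z_i)-f(z_i)|>\alpha_0$. So $\E_\kappa\hat v(E_0)\le5\eta N$, and hence $\E_\kappa v(E_0)\le CV_0$. For $j\ge1$, a point $z\in E_j$ satisfies
\[
h_{j-1}(z)-h_j(z)>3\alpha_{j-1}-3\alpha_j=\alpha_{j-1}+\alpha_j ,
\]
so one of these two approximations is inaccurate at $z$. By \eqref{eq:fail}, $\E_\kappa v(E_j)\le17\eta N16^{-j}\le17V_j$. Consequently, \eqref{eq:pac} gives $\E_\kappa W(E_j)\le C\sqrt{H_jV_j}$ for all $j\ge0$.

If $\varphi(f(z))>0$, then $f(z)<1/2$, and \eqref{eq:fail} gives $\kappa\{z\notin A_j\}\to0$. Such a $z$ lies $\kappa$-almost surely in exactly one $E_j$. Therefore, $\varphi(f(z))=\sum_j\E_\kappa[\varphi(f(z))\one_{E_j}(z)]$ for every $z$. Since $\varphi$ lies between the 0-1 loss and the ramp loss,
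\[
N\big(L(\bff)-\hat L_1(\bff)\big)\le W_f(\mathcal Z)=\sum_{j\ge0}\E_\kappa W_f(E_j)
\le C\sqrt{H(\eta N+H)}\sum_{j\ge0}\frac{\sqrt{j+1}}{2^j}.
\]
This is \eqref{eq:main} for the fixed parameters, with $H$ in place of $\Gamma$.

Now apply this result to all $G\in\N_T$, all $\tau\in\{1/M,2/M,\dots,1\}$ and all integers $B,\ell\ge1$, with $\eta=e^{1-\ell}$ and $u=\log(TM/\delta)+B+\ell$. The failure probabilities sum to at most $\delta$, and $u\le4D(B\ell)+\log(1/\delta)$ by \eqref{eq:mono}. For general parameters, note that any $\tau>1$ gives the same class and the same $D$ as $\tau=1$. Round $\tau$ and $B$ up to their grids, and round $\ell$ down. This enlarges the class, increases $\eta$ by a factor of at most $e$, and increases $D(B\ell)$ by a factor of at most $4$. The last claim uses \eqref{eq:mono} and $e+M(\tau+1/M)^2\le(e+M\tau^2)^2$. \qed

\section*{Proof of Theorem \ref{thm:lower}}

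As in \cite{gkl1,gkl2}, the lower bound makes a predictor err on rarely sampled points. We need kernels that permit this under the constraints on $\bt$, and two lemmas provide them. The first uses a standard duality argument from compressed sensing.

\begin{lemm}\label{lem:matrix}
Let $s\ge1$, $q\ge2$ and $\nu\ge3600s\log(eq)$ be integers. There is $\bA\in\{-1,1\}^{\nu\times sq}$ such that, for every $S\subseteq\N_{sq}$ with $|S|\le s$, some $\boldsymbol c\in[-1,1]^\nu$ satisfies
$\|\frac{2\sqrt s}\nu\bA'\boldsymbol c-\one_S\|_\infty\le\frac14$.
\end{lemm}
\begin{proof}
Let $\bA$ have independent uniform signs as entries, and let $\mathcal K=\{\bz:\|\bz\|_2=1,\ \|\bz\|_1\le4\sqrt s\}$. By (F2), symmetrization and contraction,
\[
\E\inf_{\bz\in\mathcal K}\frac{\|\bA\bz\|_1}\nu\ge\frac1{\sqrt2}-\frac2{\sqrt\nu}\E\sup_{\bz\in\mathcal K}\bxi'\bz ,
\]
where $\bxi$ is $\nu^{-1/2}$ times the sum of the rows of $\bA$. For $h=\sqrt{2\log q}$, integrating Hoeffding's inequality gives $\E[|\xi_i|-h]_+^2\le4/q$. On $\mathcal K$ we have $\bxi'\bz\le4\sqrt s\,h+(\sum_i[|\xi_i|-h]_+^2)^{1/2}$, so the expected supremum is at most $4\sqrt s\,h+2\sqrt s\le6\sqrt{s\log(eq)}$. The displayed quantity is thus at least $1/\sqrt2-1/5>1/2$. Fix $\bA$ with $\|\bA\bz\|_1\ge\nu/2$ on $\mathcal K$. By the minimax theorem,
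\[
\min_{\boldsymbol c\in[-1,1]^\nu}\Big\|\frac{2\sqrt s}\nu\bA'\boldsymbol c-\one_S\Big\|_\infty
=\max_{\|\bz\|_1\le1}\Big(\one_S'\bz-\frac{2\sqrt s}\nu\|\bA\bz\|_1\Big).
\]
Note that $\one_S'\bz\le\sqrt s\|\bz\|_2$. If $\|\bz\|_1\le4\sqrt s\|\bz\|_2$, the last bracket is at most $0$. Otherwise, it is at most $\sqrt s\|\bz\|_2\le1/4$.
\end{proof}

A \emph{pattern} is a subset of the grid $\N_d\times\N_q$ with at most one point in each of the $d$ rows. A function \emph{realizes} a pattern if it is at most $-\rho$ on it and at least $\rho$ elsewhere. For $J\le T$, split the tasks into $J$ \emph{blocks} of sizes $\lfloor T/J\rfloor$ or $\lceil T/J\rceil$. Block $j$ then has $N_j\in[N/(2J),2N/J]$ samples.

\begin{lemm}\label{lem:pattern}
There is a universal $c_0>0$ such that the following holds for $B\ge100$ and every integer $q\ge2$. There are $J\in\N_T$, $d\ge1$ and base kernels on $\N_d\times\N_q$ with
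\[
Jd\log q\ge c_0D(B\log(eq)),
\]
such that, for any patterns $S_1,\dots,S_J$, some $\bff\in\F$ has $f_t$ realizing $S_j$ for every $j$ and every task $t$ of block $j$.
\end{lemm}
\begin{proof}
Put $b=B\log(eq)$ and $s=\lfloor B/100\rfloor\ge B/200$. Let $\nu\ge36b$ be an integer or $\infty$, and let $p=\max\{1,\lfloor\log_2(M/\nu)\rfloor\}$. Then
\begin{equation}\label{eq:size}
sp\log q\ge c\,b\log(e+M/\nu).
\end{equation}
We first construct kernels on $\N_{sp}\times\N_q$ for which each pattern $S$ is realized by a function of the form \eqref{eq:rep}, with weights $\bt(S)\in\Delta$ such that
\begin{equation}\label{eq:close}
\|\bt(S)-\bt(\tilde S)\|_2^2\le2/\nu\quad\text{for all patterns }S,\tilde S .
\end{equation}

If $M<2\nu$, then $p=1$. Let all kernels equal $\frac12(1+\one\{x=\tilde x\})$ and always give all weight to the first. The function $\rho(1-2\cdot\one_S)$ realizes $S$ and has squared norm at most $2\rho^2(1+4s)\le R$.

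If $M\ge2\nu$, then $\nu2^p\le M$. Divide the grid into $p$ slices of $s$ rows, thereby identifying it with $\N_p\times\N_{sq}$. Take $\bA$ from Lemma \ref{lem:matrix}. For $a\in\N_\nu$ and $\varsigma\in\{-1,1\}^p$, use the kernel $\phi_{a,\varsigma}(x)\phi_{a,\varsigma}(\tilde x)$, where
\[
\phi_{a,\varsigma}(l,i)=\frac{2-8\sqrt s\,\varsigma_lA_{ai}}{10\sqrt s}\in[-1,1].
\]
Any remaining kernels are zero and receive no weight. Let $\boldsymbol c^l$ be the vector that Lemma \ref{lem:matrix} assigns to the part of $S$ in slice $l$, and set
\[
\theta^{a,\varsigma}(S)=\frac1\nu\prod_{l=1}^p\frac{1+\varsigma_lc_a^l}2,\qquad g^{a,\varsigma}=10\sqrt s\,\rho\,\phi_{a,\varsigma}.
\]
The weights lie in $[0,1/\nu]$ and sum to $1$, which gives \eqref{eq:close}. Moreover, $\|g^{a,\varsigma}\|^2\le100s\rho^2\le R$. The resulting function takes the value $\rho\big(2-4\cdot\frac{2\sqrt s}\nu(\bA'\boldsymbol c^l)_i\big)$ at $(l,i)$, so it realizes $S$.

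The set $\Omega$ contains every $\bt$ whose pair-wise distances are at most $\tau$, and every $\bt$ with at most $G$ distinct components. This allows one construction for each term of \eqref{eq:D}.
\begin{itemize}
\item \emph{Individual predictors.} Take $J=T$, $\nu=\lceil\max\{36b,2/\tau^2\}\rceil$ and $d=sp$, where $\nu=\infty$ if $\tau=0$. The weights are feasible by \eqref{eq:close}.
\item \emph{Group kernels.} Take $J=G$, $\nu=\lceil36b\rceil$ and $d=sp$. Each block uses one weight vector.
\item \emph{Memberships.} If $\log G<\log(eq)$, the third term of $D(b)$ is at most the first. Otherwise, take $J=T$ and $\nu=\lceil36b\rceil$, and keep only $d=\min\{sp,\lfloor\log G/\log(eq)\rfloor\}$ rows. There are $(q+1)^d\le G$ patterns, so at most $G$ weight vectors occur.
\end{itemize}
By \eqref{eq:size} and $\log(e+x/37)\ge\frac1{37}\log(e+x)$, each construction has $Jd\log q$ at least a constant times the corresponding term of $D(b)$. Choose the one for the largest term.
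\end{proof}

\paragraph{Part (i).}
If $r_*<1$, then $\psi(\eta)\le\psi(r_*)=r_*\le\eta$. If $r_*=1$, then $\eta=1\le\psi(\eta)$. In both cases, the claimed order equals $\min\{\eta,\sqrt{\eta\psi(\eta)}\}$. The upper bound follows from Proposition \ref{prop} and Theorem \ref{thm:upper} by integrating over $\delta$, using $\psi\ge1/N$ and $Z_\epsilon\le1$.

For the lower bound, apply Lemma \ref{lem:pattern} with $q=\lceil\max\{e^{27},4/c_0\}/\eta\rceil$. Then $1/q\asymp\eta$ and $V\triangleq Jd\log q\ge c_0N\psi(\eta)$. Let every $P_t$ be uniform on the grid, with label $+1$. The number of samples of block $j$ at a given point is binomial with mean
\[
\lambda_j=\frac{N_j}{dq}\in[\lambda/2,2\lambda],\qquad\lambda\triangleq\frac N{Jdq}=\frac{N\log q}{qV}.
\]
Set $w_j=\lambda_j$ if $\lambda_j\le\frac12\log q$, and $w_j=\frac13\sqrt{\lambda_j\log q}$ otherwise. Call a point \emph{light} for block $j$ if its count is at most $\lambda_j-w_j$. Each point is light with probability at least $1/q$. In the first case, this is because $(1-1/(dq))^{N_j}\ge e^{-2\lambda_j}$. In the second, it is (F3) with $\beta=w_j/\lambda_j<1/2$ and $\beta^2\lambda_j=(\log q)/9\ge3$. By (F4), each row contains a light point with probability at least $1-1/e$.

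Let $S_j$ consist of one light point from each row that has one, and take the corresponding $\bff\in\F$. Its 0-1 and ramp losses in block $j$ both equal $\one_{S_j}$. Therefore,
\[
\hat L_\rho(\bff)\le\frac1N\sum_jd\lambda_j=\frac1q\le\eta,\qquad
L(\bff)-\hat L_\rho(\bff)\ge\frac1N\sum_j|S_j|w_j .
\]
If $\eta=\epsilon$, this $\bff$ is admissible in $Z_\epsilon$. If $\eta=r_*$, then $V\ge c_0N\eta\ge4N/q$, so $\lambda_j\le\frac12\log q$ for all $j$. Light points are then unsampled, so $\hat L_\rho(\bff)=0$ and $\bff$ is again admissible. Thus,
\[
\E Z_\epsilon\ge c\frac{Jd}N\min\{\lambda,\sqrt{\lambda\log q}\}
=c\min\Big\{\frac1q,\sqrt{\frac V{qN}}\Big\}\ge c\min\{\eta,\sqrt{\eta\psi(\eta)}\}.
\]

\paragraph{Part (ii).}
A predictor that minimizes $\hat L_\rho$ over $\F$ to within $1/N$ satisfies $\E L(\hat\bff)\le\inf_\F L_\rho+\E Z_1+1/N$. The upper bound then follows from part (i).

For the lower bound, we use Assouad's method. Apply Lemma \ref{lem:pattern} with $q=2$, so that $Jd\ge cD(B)$, and put $\beta=\frac14\min\{1,\sqrt{Jd/N}\}$. Draw independent uniform signs $\varsigma_{ji}$. In block $j$, let the input be uniform on the points $(i,1)$, $i\in\N_d$, and let the label at $(i,1)$ have mean $\beta\varsigma_{ji}$. By Lemma \ref{lem:pattern}, $\inf_\F L_\rho\le(1-\beta)/2$. The laws of the sample for two sign arrays that differ only at $(j,i)$ have relative entropy
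\[
\frac{N_j}d\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{6N\beta^2}{Jd}\le\frac12 .
\]
By Pinsker's inequality, every algorithm has $\varsigma_{ji}\hat f_t(i,1)\le0$ with probability at least $1/4$, for each $i$ and each task $t$ of block $j$. The conditional error at that point is then at least $(1+\beta)/2$, and it is always at least $(1-\beta)/2$. Averaged over the signs, the excess risk is at least $\beta/4$, so some choice of signs attains at least this value. \qed

\section*{Proof of Corollary \ref{cor}}

Let $\Pi$ be the uniform mixture of $\mathcal P_1$. By Proposition \ref{prop} and Lemma \ref{lem:code}, the hypothesis of Lemma \ref{lem:rad} holds with $K=8D(1)$. Hence $\Rad(\F)\le\sqrt{34RD(1)/N}$. Also $\Rad(\F)\le\sqrt R$, since $|f_t|\le\sqrt R$.

For the converse, take $\rho=\sqrt R/10$. As $\mathbf0\in\F$, we have $Z_1\le\sup_\F(L_\rho-\hat L_\rho)$, so symmetrization and contraction give $\E Z_1\le(2/\rho)\E\Rad(\F)$. The claim follows from Theorem \ref{thm:lower}(i) with $\epsilon=1$ and from $D(100)\ge D(1)$. \qed

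\end{document}
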